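# Linear Programming for Average-Cost Markov Decision Processes with Countable Action Spaces and Singular Transition Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average-cost Markov decision processes (MDPs) with Borel state spaces, countable action spaces and strictly unbounded costs. The data are only measurable, and the transition probabilities may be mutually singular. Instead of majorizing them by a finite measure, we assume an inequality of hypercontractive type relative to a reference measure. For initial distributions that are absolutely continuous with respect to this measure, we prove that a stationary minimum pair exists and that the associated linear programs have no duality gap, with or without constraints. The same assumptions give a solution of the average cost optimality equation on an optimal ergodic class, and a nonrandomized stationary minimum pair. On the set where the cost is at most $r$, the constant in the inequality, and with it the number of actions, may grow like $\exp\exp(o(r))$. We show that this rate is sharp.

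**Keywords:** Markov decision processes; average cost; countable action space; minimum pair; hypercontractivity; linear programs; duality

## 1 Introduction

The linear programming (LP) approach to an average-cost MDP minimizes the expected one-stage cost over invariant state-action distributions. It is justified when this minimum is attained, cannot be improved by nonstationary policies, and equals the value of a dual program. For weakly continuous transitions and lower semicontinuous, strictly unbounded costs, these facts are due to Hernández-Lerma, Lasserre and their coauthors [6, 7, 8]. See also Kurano [13].

Yu [19, 21] showed that continuity is unnecessary when the action space is countable and the transition probabilities are locally majorized by finite measures. Arapostathis and Yüksel [2] combine majorization with continuity in the action variable. Results on the average cost optimality equation (ACOE) or inequality use further hypotheses, such as minorization [1], bounds on relative discounted values [3, 20], or bounds on a maximizing sequence of the dual program [21].

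In these results, discontinuous data are handled by means of transition densities. This excludes basic infinite-dimensional models. An autoregression with infinitely many coordinates, for example, has mutually singular transition laws from almost any two states, after any number of steps.

We ask whether densities are needed at all when the actions are countable. There is a reason to expect that they are not. A choice among $n$ actions can concentrate the state distribution only by a factor of order $n$. Hypercontractive noise undoes such a concentration in about $\log\log n$ steps, even when the noise is singular. Strictly unbounded costs limit the number of cheap actions, so keeping the distribution concentrated should be expensive. Our results make this precise.

1. Under a local hypercontractive inequality, a stationary minimum pair exists and there is no duality gap (Theorems 3.1 and 4.1). The inequality includes the majorization condition of [19, 21] when that condition has no continuous part.
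2. The ACOE is solvable on an optimal ergodic class, and a nonrandomized stationary minimum pair exists (Theorem 3.2). No hypothesis on dual sequences or discounted values is needed.
3. The doubly exponential growth allowed in our assumption is the exact threshold (Theorem 3.3).

The statements hold almost everywhere with respect to a reference measure, and Example 3.1 shows that this is unavoidable. To our knowledge, they are the first general results of this kind that require neither continuity nor a density or minorization condition.

For a single positive operator, hyperboundedness and related conditions are known to give eigenfunctions, invariant densities and spectral gaps. See Gross [5], Hino [9], Wu [18], Miclo [16] and Glück [4]. Here the inequality is only local, and the estimates must hold for all policies at once. Our proof of the ACOE borrows an argument of Marrakchi [15] on local spectral gaps.

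Section 2 introduces the model. Sections 3 and 4 state the results for unconstrained and constrained problems, and Section 5 contains the proofs.

## 2 Preliminaries

### 2.1 MDP Model and Minimum Pairs

The state space $\mathbb X$ is a Borel space and the action space $\mathbb A$ is countable. The admissible action sets $A(x)$ are nonempty, and their graph $\Gamma$ is Borel. The transition kernel $q(dy\mid x,a)$ and the cost $c:\Gamma\to[0,\infty)$ are Borel measurable, as are all sets, functions and policies below. Policies may be randomized and history-dependent.

For a function $h$ on $\mathbb X$ and a measure $\gamma$ on $\Gamma$, write
$$Qh(x,a)=\int h(y)\,q(dy\mid x,a),\qquad \gamma Q=\int q(\cdot\mid x,a)\,d\gamma,\qquad \langle\gamma,c\rangle=\int c\,d\gamma .$$
Let $\hat\gamma$ be the marginal of $\gamma$ on $\mathbb X$. The average cost of a policy $\pi$ with initial distribution $\zeta$ is
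$$J(\pi,\zeta)=\limsup_{n\to\infty}\frac1n\,\mathbb E^\pi_\zeta\sum_{k<n}c(x_k,a_k).$$
Fix a probability measure $\nu$ on $\mathbb X$, and put
$$\rho_\nu=\inf\{J(\pi,\zeta):\ \pi\text{ a policy},\ \zeta\ll\nu\}.$$

A *stationary pair* $(\mu,p)$ consists of a stationary policy $\mu$ and an invariant probability measure $p$ of its transition kernel $P_\mu$. The pair is *ergodic* if every bounded solution of $P_\mu v=v$ is constant $p$-a.e. It is a *stationary minimum pair* if $p\ll\nu$ and $J(\mu,p)=\rho_\nu$.

### 2.2 Model Assumptions and Examples

For integers $r\ge1$, define
$$A_r(x)=\{a\in A(x):c(x,a)\le r\},\qquad \mathbb X_r=\{x:A_r(x)\neq\varnothing\},$$
$$k_r(x,B)=\sum_{a\in A_r(x)}q(B\cap\mathbb X_r\mid x,a).$$

**Assumption 2.1.**

- **(G)** $\rho_\nu<\infty$.
- **(SU)** Every set $A_r(x)$ is finite.
- **(H)** There are $s,t\in(0,1]$ with $s+t>1$, and constants $C_r\ge e$, such that for all $r$ and all $B,B'\subset\mathbb X$,
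$$\int_B k_r(x,B')\,\nu(dx)\le C_r\,\nu(B)^s\,\nu(B')^t. \tag{2.1}$$
- **(LL)** Either $s=1$, or $\log\log C_r=o(r)$ as $r\to\infty$.

By (H), if $\nu(B)=0$, then $q(B\mid x,a)=0$ for $\nu$-a.e. $x$ and all $a\in A(x)$. Iterating, every set of full $\nu$-measure contains one that is absorbing under all actions. To *delete a null set* will mean to restrict the model to such a subset. In particular, if $\zeta\ll\nu$, then the law of each $x_n$ is absolutely continuous under every policy.

**Example 2.1 (majorized models).** Consider [21, Assumption 2.1] with its closed sets $D$ empty. It provides compact sets $\Gamma_j\uparrow\Gamma$, one of which contains any given sublevel set of $c$. It also provides finite measures $\nu_j$, which we may take nonzero, with
$$q(B\cap\operatorname{proj}_{\mathbb X}\Gamma_j\mid x,a)\le\nu_j(B)\quad\text{on }\Gamma.$$
Each $\Gamma_j$ involves finitely many actions. Hence (SU), (H) and (LL) hold with $s=t=1$ and $\nu=\sum_{j\ge1}2^{-j}\nu_j/\nu_j(\mathbb X)$. Here every transition law is absolutely continuous, so $\rho_\nu$ is the minimum average cost over all initial distributions.

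For singular examples, let $0<\alpha<1$, and let $(\nu_0,N_\alpha)$ be either of the following.

- $\nu_0$ is the fair product measure on $\{-1,1\}^{\mathbb N}$, and the kernel $N_\alpha$ resamples each coordinate independently with probability $1-\alpha$.
- $\nu_0$ is the standard Gaussian product measure on $\mathbb R^{\mathbb N}$, and $N_\alpha(x,\cdot)$ is the law of $\alpha x+\sqrt{1-\alpha^2}\,\xi$ with $\xi\sim\nu_0$.

The hypercontractivity theorems of Bonami and Nelson (see [17, Chaps. 9–11]) give
$$\int_BN_\alpha(x,B')\,\nu_0(dx)\le\big(\nu_0(B)\,\nu_0(B')\big)^{1/(1+\alpha)}. \tag{2.2}$$

**Example 2.2 (controlled autoregression).** On $\mathbb R^{\mathbb N}$, with $\nu=\nu_0$, let
$$x_{n+1}=\alpha x_n+\sqrt{1-\alpha^2}\,\big(\xi_n+b(x_n,a_n)\big),$$
where the $\xi_n$ are independent with law $\nu_0$ and $b:\Gamma\to\ell^2$ is measurable. Suppose that $|A_r(x)|\le n_r$, and that $\|b\|\le b_r$ on $\{c\le r\}$.

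The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$q(B'\mid x,a)\le e^{\|b(x,a)\|^2/2}N_\alpha(x,B')^{1/2}.$$
A second application of Cauchy–Schwarz, together with (2.2), yields (2.1) with
$$t=\frac1{2+2\alpha},\qquad s=\frac12+t,\qquad C_r=e+n_re^{b_r^2/2}.$$
Thus (SU), (H) and (LL) hold if, for instance, $n_r$ and $b_r$ grow polynomially.

Under any policy, the $n$-step law from $x$ is equivalent to $N_\alpha^n(x,\cdot)$. The laws from $x$ and $x'$ are therefore mutually singular unless $x-x'\in\ell^2$. So there is no dominating $\sigma$-finite measure, and there is no minorization on any set of positive $\nu$-measure.

## 3 Linear Programming for Unconstrained MDPs

### 3.1 Primal and Dual Programs

Let $\mathcal G$ be the set of probability measures $\gamma$ on $\Gamma$ with
$$\hat\gamma=\gamma Q,\qquad\hat\gamma\ll\nu,\qquad\langle\gamma,c\rangle<\infty .$$
Disintegrating $\gamma\in\mathcal G$ gives a stationary pair with average cost $\langle\gamma,c\rangle$. Every stationary pair with $p\ll\nu$ and finite cost arises in this way. The programs are

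$$\text{(P)}\qquad\text{minimize }\ \langle\gamma,c\rangle\quad\text{over }\gamma\in\mathcal G,$$

$$\text{(P}^*\text{)}\qquad\text{maximize }\ \rho\quad\text{subject to }\ \rho+h(x)\le c(x,a)+Qh(x,a).$$

In (P\*), the function $h$ is $\nu$-integrable and bounded above, and the constraint is imposed for $\nu$-a.e. $x$ and all $a\in A(x)$.

Let $(\rho,h)$ be feasible, and subtract a constant so that $h\le0$. After deleting a null set, we can iterate the constraint to obtain, for every $x$ and $\pi$,
$$n\rho+h(x)\le\mathbb E_x^\pi\sum_{k<n}c(x_k,a_k). \tag{3.1}$$
By Fatou's lemma, $\sup(\mathrm P^*)\le\rho_\nu\le\inf(\mathrm P)$. This uses only (H).

### 3.2 Optimality Results and Discussion

**Theorem 3.1 (minimum pairs and absence of a duality gap).** *Let Assumption 2.1 hold.*

(i) *If $\zeta\ll\nu$ and $J(\pi,\zeta)<\infty$, then some $\gamma\in\mathcal G$ has $\langle\gamma,c\rangle\le J(\pi,\zeta)$.*

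(ii) *(P) is solvable, and an ergodic stationary minimum pair exists.*

(iii) *We have $\inf(\mathrm P)=\sup(\mathrm P^*)=\rho_\nu$. Moreover, for all $x$ outside a single $\nu$-null set and all policies $\pi$,*
$$\liminf_{n\to\infty}\frac1n\,\mathbb E_x^\pi\sum_{k<n}c(x_k,a_k)\ge\rho_\nu .$$

For $S\subset\mathbb X$, let $A_S(x)=\{a\in A(x):q(S\mid x,a)=1\}$.

**Theorem 3.2 (ACOE).** *Let Assumption 2.1 hold, and let $(\mu^*,p^*)$ be an ergodic stationary minimum pair. Let $(\mu_0,p_0)$ be any ergodic stationary pair with finite cost and $p^*\ll p_0\ll\nu$, for example $(\mu^*,p^*)$ itself. Then there are a set $S$ with $p_0(S)=1$ and a function $h:S\to\mathbb R$ such that*
$$\rho_\nu+h(x)=\min_{a\in A_S(x)}\{c(x,a)+Qh(x,a)\},\qquad x\in S. \tag{3.2}$$
*The integrals in (3.2) are well defined in $(-\infty,\infty]$. Furthermore:*

(i) *Every nonrandomized stationary policy $f$ attaining the minimum in (3.2) is average-cost optimal, with cost $\rho_\nu$, from every $x\in S$. It also belongs to a stationary minimum pair $(f,p)$.*

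(ii) *If $p_0$ is equivalent to $\nu$, then $S$ can be chosen so that $\nu(S)=1$ and $A_S(x)=A(x)$ on $S$.*

The next theorem shows that no weaker growth bound can replace (LL). In its example each action separately satisfies (2.1) with the same constant, so only the number of actions is responsible for the failure.

**Theorem 3.3 (sharpness).** *Let $\omega$ be a nondecreasing function with $\limsup_{r\to\infty}\omega(r)/r>0$. There is an MDP satisfying (G), (SU) and (H), with $s=t=2/3$ and $\log\log C_r\le\omega(r)$ for all large $r$, such that*
$$\sup(\mathrm P^*)\le\rho_\nu<\inf(\mathrm P)<\infty .$$
*In particular, it has a duality gap and no stationary minimum pair.*

The condition $s+t>1$ is also sharp. The identity kernel on $(0,1)$, with Lebesgue measure, satisfies (2.1) with $s=t=1/2$. For $c(x)=x$ it has no minimum pair.

**Example 3.1 (null sets and unbounded dual functions are needed).** On $Y=\{-1,1\}^{\mathbb N}$, let $N=N_{1/2}$, and define
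$$O_n=\Big\{y:\ 16^{-n}\sum_{i\le16^n}y_i\ge2^{-n-1}\Big\},\qquad O=\bigcup_{n\ge10}O_n,\qquad \epsilon_n=e^{-4^n/8}.$$
Hoeffding's inequality gives $\nu_0(O_n)\le\epsilon_n$, so $\nu_0(O)\le1/2$. It also gives
$$N^k(y,O_n^c)\le\epsilon_n\qquad\text{if }0\le k\le n\text{ and }y_i=1\text{ for all }i\le16^n. \tag{3.3}$$

Take a single action with kernel $N$ and cost $\mathbf 1_{O^c}$, and let $\nu=\nu_0$. Assumption 2.1 holds. The only invariant probability measure is $\nu_0$, so $\rho_\nu\ge1/2$. By (3.3), however, the average cost from the state $(1,1,\dots)$ is zero.

Moreover, for each $n$ the states in (3.3) form a set of positive measure. Hence (3.1) forces $\rho\le0$ whenever $(\rho,h)$ is feasible and $h$ is bounded.

**Remark 3.1 (recovering bounded dual functions).** In Example 2.1, our proof also gives the duality theorem of [21], in which $h$ is bounded and the constraint holds everywhere.

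Let $0\le\rho<\rho_\nu$. Lemma 5.2 provides a $\nu$-integrable $h\le0$ with $\rho+h\le c+Qh$ on all of $\Gamma$. Choose $r\ge2\rho$, and then $M$ so large that $q(\mathbb X_r\cap\{h<-M\}\mid x,a)\le1/2$ on $\Gamma$. The bounded function
$$h'=\max\{h,\,-M-2\rho\mathbf 1_{\mathbb X_r}\}$$
satisfies $Qh'\ge-M-\rho$. Since $c>2\rho$ at states outside $\mathbb X_r$, it follows that $\rho+h'\le c+Qh'$ on $\Gamma$.

Our results do not contain the part of [21] that allows a nonempty continuous region $D$.

**Remark 3.2 (the sets $A_S(x)$).** The restriction to $A_S(x)$ in (3.2) amounts to setting $h=+\infty$ outside $S$. It is needed even for majorized models.

Take $\mathbb X=[0,1]\cup\{\Delta\}$, where $\Delta$ is absorbing with cost 2. On $[0,1]$, one action costs 1 and draws the next state uniformly. A second action costs 0, moves to $\Delta$ with probability $x$, and otherwise draws uniformly. The minimum average cost is 1.

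Suppose that a real-valued integrable $h$ satisfies $1+h\le c+Qh$ for both actions at almost every $x\in[0,1]$. The first action makes $h$ equal to a constant $H$ almost everywhere. The second then requires $1\le x\,(h(\Delta)-H)$ for almost every $x$, which is impossible.

## 4 Extension to Constrained MDPs

Let $c_0,\dots,c_d:\Gamma\to[0,\infty)$ be costs, with average costs $J_0,\dots,J_d$, and let $\kappa\in\mathbb R^d_+$. Call $(\pi,\zeta)$ *feasible* if $\zeta\ll\nu$, $J_0(\pi,\zeta)<\infty$, and $J_i(\pi,\zeta)\le\kappa_i$ for $1\le i\le d$. Let $\rho_{\nu,\kappa}$ be the infimum of $J_0$ over feasible pairs. The programs become

$$(\mathrm P_\kappa)\qquad\text{minimize }\ \langle\gamma,c_0\rangle\quad\text{over }\gamma\in\mathcal G\text{ with }\langle\gamma,c_i\rangle\le\kappa_i,\ \ 1\le i\le d,$$

$$(\mathrm P^*_\kappa)\qquad\text{maximize }\ \rho+\sum_{i=1}^d\beta_i\kappa_i\quad\text{subject to }\ \beta\le0,\quad\rho+h\le c_0-\sum_{i=1}^d\beta_ic_i+Qh .$$

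Here $\mathcal G$ is defined using $c=c_0+\dots+c_d$. The class of functions $h$ and the meaning of the inequality are as in (P\*).

**Theorem 4.1 (optimal pairs and absence of a duality gap).** *Suppose that a feasible pair exists, and that (SU), (H) and (LL) hold for $c=c_0+\dots+c_d$.*

(i) *For each feasible $(\pi,\zeta)$, some $\gamma\in\mathcal G$ has $\langle\gamma,c_i\rangle\le J_i(\pi,\zeta)$ for all $i$.*

(ii) *Some feasible stationary pair minimizes $(J_0,\dots,J_d)$ lexicographically over all feasible pairs.*

(iii) *We have $\min(\mathrm P_\kappa)=\sup(\mathrm P^*_\kappa)=\rho_{\nu,\kappa}$.*

No Slater condition is required.

## 5 Proofs

### 5.1 Proofs for Section 3

Assumption 2.1 is in force through Section 5.1.2.

#### 5.1.1 Proof of Theorem 3.1

For $R<\infty$, let $\mathcal K_R$ be the set of probability measures $\gamma$ on $\Gamma$ with
$$\hat\gamma\ll\nu,\qquad\hat\gamma\le\nu+\gamma Q,\qquad\langle\gamma,c\rangle\le R .$$
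The following estimate is the basis of all our results.

**Lemma 5.1.** *As $\nu(B)\to0$, we have $\sup_{\gamma\in\mathcal K_R}\hat\gamma(B)\to0$. The set $\mathcal K_R$ is compact and sequentially compact for setwise convergence.*

*Proof.* Let $\gamma\in\mathcal K_R$ and $\varphi=d\hat\gamma/d\nu$. For any $B$ and $r$,
$$\hat\gamma(B)\le\gamma(c>r)+\nu(B)+\gamma Q(B\cap\mathbb X_r).$$
Split the last term according to whether $c(x,a)>r$, or $\varphi(x)>\lambda$, or neither. By the layer-cake formula and (2.1), the third part is at most
$$\int_{\{\varphi\le\lambda\}}\varphi\,k_r(\cdot,B)\,d\nu\le\int_0^\lambda\int_{\{\varphi>u\}}k_r(\cdot,B)\,d\nu\,du\le C_r\nu(B)^t\int_0^\lambda\nu(\varphi>u)^s\,du .$$
Therefore
$$\hat\gamma(B)\le\hat\gamma(\varphi>\lambda)+2\gamma(c>r)+\nu(B)+C_r\nu(B)^t\int_0^\lambda\nu(\varphi>u)^s\,du. \tag{5.1}$$

If $s=1$, take $\lambda=\infty$. Then $\hat\gamma(B)\le2R/r+\nu(B)+C_r\nu(B)^t$ for every $r$, which proves the first claim.

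Suppose $s<1$. Since $t>1-s$, we can choose $\theta>1$ and $\varepsilon>0$ with $\theta(1-s)=t-2\varepsilon$. Put
$$\lambda_k=\exp(\theta^k),\qquad B_k=\{\varphi>\lambda_k\}.$$
Fix an integer $M\ge1$. By (LL), $C_{Mk}\le\lambda_k^\varepsilon$ for all $k\ge k_0(M)$. Apply (5.1) with $B=B_k$, $r=Mk$ and $\lambda=\lambda_{k+1}=\lambda_k^\theta$. Using $\nu(\varphi>u)\le1/u$, we obtain
$$\hat\gamma(B_k)-\hat\gamma(B_{k+1})\le2\gamma(c>Mk)+\lambda_k^{-1}+\frac{\lambda_k^{-\varepsilon}}{1-s}.$$
Now $\hat\gamma(B_k)\to0$ and $\sum_{k\ge1}\gamma(c>Mk)\le R/M$. Summing over $k\ge n$, for large $n$, gives
$$\hat\gamma(\varphi>\lambda_n)\le\frac{2R}M+\sum_{k\ge n}\Big(\lambda_k^{-1}+\frac{\lambda_k^{-\varepsilon}}{1-s}\Big).$$
Let $n\to\infty$ and then $M\to\infty$. This shows that the densities $\varphi$ are uniformly integrable, which is the first claim.

For a finite set $F\subset\mathbb A$,
$$\gamma(a\notin F)\le R/r+\hat\gamma\{x:A_r(x)\not\subset F\}.$$
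By (SU) and the first claim, this can be made uniformly small by choosing first $r$ and then $F$. The density of $\gamma$ with respect to $\nu\otimes(\text{counting measure})$ is at most $\varphi(x)$. By the Dunford–Pettis and Eberlein–Šmulian theorems, these densities form a relatively weakly compact and relatively weakly sequentially compact subset of $L^1$.

Weak convergence of the densities is setwise convergence of the measures. Under it, $\hat\gamma(B)$ and $\gamma Q(B)$ are continuous, and the integral of any function bounded below is lower semicontinuous. Hence $\mathcal K_R$ is closed. ∎

**Lemma 5.2.** *Let $g:\Gamma\to\mathbb R$ satisfy $g\ge\varepsilon c-b$ for some $\varepsilon,b>0$. Suppose that $\langle\gamma,g\rangle>0$ for every $\gamma\in\mathcal G$. Define*
$$z_0=0,\qquad z_{k+1}(x)=\min\Big\{0,\ \min_{a\in A(x)}\big(g+Qz_k\big)(x,a)\Big\}.$$
*Then $z_k$ decreases to a $\nu$-integrable function $h^g:\mathbb X\to[-\infty,0]$, and $h^g\le g+Qh^g$ on $\Gamma$.*

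*Proof.* Each $z_k$ is bounded, and the minima are attained by (SU). The sequence decreases, and the inequality for $h^g$ follows by monotone convergence.

By backward induction, $z_k(x)$ is the minimum of $\mathbb E_x^\pi\sum_{i<\tau}g(x_i,a_i)$ over policies and stopping rules $\tau\le k$. Start an optimal policy and stopping rule from $\nu$, and let
$$\eta_k=\mathbb E_\nu^\pi\sum_{i<\tau}\delta_{(x_i,a_i)}.$$
Then $\langle\eta_k,g\rangle=\int z_k\,d\nu$ and $\hat\eta_k\ll\nu$. Also
$$\hat\eta_k+\operatorname{law}(x_\tau)=\nu+\eta_kQ. \tag{5.2}$$

Suppose that $\int z_k\,d\nu\to-\infty$. Then $\eta_k(\Gamma)\to\infty$, and $\eta_k/\eta_k(\Gamma)$ lies in $\mathcal K_{b/\varepsilon}$ for large $k$. By Lemma 5.1 and (5.2), a subsequence converges to some $\gamma\in\mathcal G$ with $\langle\gamma,g\rangle\le0$. This contradicts the hypothesis. ∎

We can now prove the theorem.

(i) First suppose that $\zeta\le L\nu$. Let $\gamma_n$ be the average of the laws of $(x_k,a_k)$ for $k<n$. Then
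$$\hat\gamma_n-\gamma_nQ=\big(\zeta-\operatorname{law}(x_n)\big)/n.$$
So $\gamma_n\in\mathcal K_{J(\pi,\zeta)+1}$ for large $n$, and any limit point has the required properties.

For general $\zeta\ll\nu$, let $\zeta_L$ be $\zeta$ conditioned on $\{d\zeta/d\nu\le L\}$. Then $J(\pi,\zeta_L)\le J(\pi,\zeta)/\zeta(d\zeta/d\nu\le L)$. Apply the first case to $\zeta_L$, and take a further limit point as $L\to\infty$.

(ii) By (i), $\inf(\mathrm P)=\rho_\nu$. By Lemma 5.1, the optimal set of (P) is nonempty, compact and convex, so it has an extreme point. This point is ergodic. Otherwise, conditioning on a nontrivial invariant set and on its complement would split it into two distinct members of $\mathcal G$, both necessarily optimal.

(iii) For $\rho<\rho_\nu$, Lemma 5.2 shows that $(\rho,h^{c-\rho})$ is feasible for (P\*). The last assertion follows from (3.1) along a sequence $\rho\uparrow\rho_\nu$. ∎

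#### 5.1.2 Proof of Theorem 3.2

We use two classical facts.

*Komlós's theorem* [11]. A bounded sequence in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere to an integrable function.

*Kac's formula* (see [12]). Let $(\mu,p)$ be ergodic and $p(B)>0$. Let $\tau_B$ and $\tau_B^+$ be the first times $n\ge0$ and $n\ge1$, respectively, at which $x_n\in B$. Then $p|_B$ is invariant for the chain observed at its returns to $B$, and for $\psi\ge0$,
$$\int_B\mathbb E_x^\mu\sum_{k<\tau_B^+}\psi(x_k)\;p(dx)=\int\psi\,dp. \tag{5.3}$$
If $\psi$ is integrable, it follows that $\mathbb E^\mu_x\sum_{k<\tau_B}\psi(x_k)<\infty$ for $p$-a.e. $x$. Indeed, the excursions in (5.3) must avoid the set where this expectation is infinite. Applying (5.3) to the indicator of that set shows that it is null.

We also need two lemmas.

**Lemma 5.3.**

(a) *There is $\delta_0\in(0,1)$ with the following property. If $\rho<\rho_\nu$, $h=h^{c-\rho}$, $m\le0$ and $\nu(h<m)\le\delta_0$, then $\int(h-m)^-d\nu\le\rho_\nu$.*

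(b) *For each $b>0$ there is $\delta(b)>0$ such that, whenever $\nu(E)\le\delta(b)$, some $\nu$-integrable $U\ge0$ satisfies*
$$b\mathbf 1_E+QU\le U+1+c\quad\text{on }\Gamma. \tag{5.4}$$

*Proof.* (a) By Lemma 5.1, choose $\delta_0$ so that $\nu(E)\le\delta_0$ implies $\hat\gamma(E)<1$ for all $\gamma\in\mathcal K_{\rho_\nu}$. Let $E=\{h<m\}$ and $u_k=\min\{z_k-m,0\}$, with $z_k$ as in Lemma 5.2.

Then $u_0=0$ and $u_k=0$ outside $E$. Wherever $u_{k+1}<0$, we have $u_{k+1}\ge\min_a(c-\rho+Qu_k)$. By induction, $u_k$ is at least the value of the $k$-stage stopping problem in which stopping is compulsory outside $E$.

Let $\eta$ be an occupation measure of that problem, started from $\nu$. It satisfies (5.2), and $\hat\eta$ is carried by $E$. If $\eta(\Gamma)<1$, then $\langle\eta,c-\rho\rangle\ge-\rho_\nu$. If $\eta(\Gamma)\ge1$, then $\langle\eta,c-\rho\rangle\ge0$, since otherwise $\eta/\eta(\Gamma)$ would lie in $\mathcal K_{\rho_\nu}$ and give mass one to $E$. Thus $\int u_k\,d\nu\ge-\rho_\nu$. Let $k\to\infty$.

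(b) Choose $\delta(b)$ so that $\nu(E)\le\delta(b)$ implies $\hat\gamma(E)<1/b$ on $\mathcal K_b$. Put $g=1+c-b\mathbf 1_E$. Every $\gamma\in\mathcal G$ either lies in $\mathcal K_b$ or has $\langle\gamma,c\rangle>b$. In both cases $\langle\gamma,g\rangle>0$. Take $U=-h^g$. ∎

**Lemma 5.4 (local Poincaré inequality).** *Let $(\mu,p)$ be an ergodic stationary pair with $p\ll\nu$, and let $0<\varepsilon<1/4$. There are a set $G$ with $p(G)\ge1-\varepsilon$ and a constant $\Lambda$ such that, for all bounded $v$,*
$$\min_{m\in\mathbb R}\int_G(v-m)^2dp\le\Lambda\int v\,(v-P_\mu v)\,dp .$$

*Proof.* Let $\mathbb P$ be the law of the stationary process. Put
$$\Phi(B,B')=\mathbb P(x_0\in B,x_1\in B')+\mathbb P(x_0\in B',x_1\in B),\qquad\partial B=\Phi(B,B^c).$$

We first show that no sequence of sets has $\partial B_n\to0$ and $p(B_n)\to\beta\in(0,1)$. Suppose one does. Since $\|P_\mu\mathbf 1_{B_n}-\mathbf 1_{B_n}\|_{L^1(p)}=\partial B_n$, ergodicity gives $\mathbf 1_{B_n}\to\beta$ weakly in $L^2(p)$.

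Choose $n'\ge n$ with $|p(B_n\cap B_{n'})-\beta p(B_n)|\le1/n$. Since $\partial(B\cap B')\le\partial B+\partial B'$, the sets $B_n\cap B_{n'}$ form another such sequence, with limit $\beta^2$. (This is a standard device for asymptotically invariant sets; cf. [10].) We may therefore take $\beta$ arbitrarily small.

Let $F=\mathbb X_r\cap\{1/r\le dp/d\nu\le r\}$. Fix $r$, independently of $\beta$, so that the event $\Omega=\{x_0,x_1\in F,\ c(x_0,a_0)\le r\}$ has probability at least $1/2$. Then
$$\mathbb P(\Omega,\ x_0\in B_n,\ x_1\in B_n)\to\beta\,\mathbb P(\Omega)\ge\beta/2 .$$
By (2.1), the left side is at most
$$rC_r\,\nu(B_n\cap F)^{s+t}\le rC_r\big(r\,p(B_n)\big)^{s+t}.$$
For small $\beta$ this contradicts $s+t>1$.

Consequently, there is $\sigma>0$ such that $\partial B\le\sigma$ implies $p(B)\notin[\varepsilon,3/4]$. We now follow the maximality argument of [15]. The family
$$\{B:\ p(B)\le\varepsilon,\ \partial B\le\sigma p(B)\}$$
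contains $\varnothing$ and is closed under increasing countable unions. So it has a maximal element $E$ modulo null sets. Put $G=E^c$. We claim that
$$\Phi(B,G\setminus B)\ge\sigma p(B)\qquad\text{for all }B\subset G\text{ with }p(B)\le1/2. \tag{5.5}$$
If $B$ violated this, then $\partial(E\cup B)\le\partial E+\Phi(B,G\setminus B)\le\sigma p(E\cup B)$. Since $p(E\cup B)\le3/4$, we would have $p(E\cup B)<\varepsilon$, contradicting maximality.

The rest is Cheeger's argument [14]. Let $m$ be a median of $v$ on $G$, and let $u$ be $(v-m)^+$ or $(v-m)^-$. Integrating (5.5) over the level sets of $u^2$ and using Cauchy–Schwarz,
$$\sigma\int_Gu^2dp\le\mathbb E\big[|u^2(x_0)-u^2(x_1)|;\ x_0,x_1\in G\big]\le2\Big(\int_Gu^2dp\Big)^{1/2}\Big(\mathbb E\big(u(x_0)-u(x_1)\big)^2\Big)^{1/2}.$$
Adding the resulting bounds for the two choices of $u$ gives
$$\int_G(v-m)^2dp\le4\sigma^{-2}\,\mathbb E\big(v(x_0)-v(x_1)\big)^2=8\sigma^{-2}\int v\,(v-P_\mu v)\,dp.\qquad∎$$

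We turn to the theorem. Choose a set $S_0$ with $p_0(S_0)=1$ that is absorbing under $\mu_0$, on which $dp_0/d\nu>0$, and on which the lower bound in Theorem 3.1(iii) holds. If $p_0$ is equivalent to $\nu$, choose $S_0$ absorbing under all actions. This choice will give part (ii).

Restrict the model to $S_0$ and the actions $A_{S_0}(x)$, and normalize $\nu|_{S_0}$. Assumption 2.1 is preserved. So is the value $\rho_\nu$, because $p^*(S_0)=1$. We may therefore assume that $p_0$ is equivalent to $\nu$. The set $S$ will be obtained by deleting countably many null sets.

**Step (i): a maximizing sequence that is bounded on a large set.** Let $\rho_n=\rho_\nu-1/n$. Choose $m_n\le0$ so that $h_n=h^{c-\rho_n}-m_n$ satisfies
$$\nu(h_n<0)\le\delta_0\le\nu(h_n\le0).$$
By Lemma 5.3(a), the functions $h_n^-$ are bounded in $L^1(\nu)$.

To treat the positive parts, write $P=P_{\mu_0}$ and $\ell(x)=1+\sum_ac(x,a)\mu_0(a\mid x)$. Then $\ell\in L^1(p_0)$, each $h_n^+$ is bounded, and
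$$h_n^+\le\ell+Ph_n^+ .$$
Fix $0<\varepsilon\le\delta_0/2$. Apply Lemma 5.4 to $(\mu_0,p_0)$, choosing $G$ with $\nu(G^c)\le\varepsilon$. Since $\nu\ll p_0$, there is $\delta_1>0$ with $p_0(G\cap\{h_n\le0\})\ge\delta_1$ for all $n$.

Choose $K$ so that $\psi=\ell-K\mathbf 1_G$ has negative $p_0$-integral. Let $y_0=0$ and $y_{k+1}=(\psi+Py_k)^+$. These functions are integrable and increase to some $y\ge\psi+Py$. As in Hopf's maximal lemma [12],
$$\int_{\{y_{k+1}>0\}}\psi\,dp_0\ge\int y_{k+1}\,dp_0-\int y_k\,dp_0\ge0 .$$
Hence $B=\{y=0\}$ has positive measure. By induction, $y_k(x)\le\mathbb E_x^{\mu_0}\sum_{i<\tau_B}\ell(x_i)$. So $y$ is finite almost everywhere.

The bounded functions $v_n=(h_n^+-y)^+$ satisfy $v_n\le K\mathbf 1_G+Pv_n$ almost everywhere. Let $\|\cdot\|$ be the norm of $L^2(p_0|_G)$. By Lemma 5.4, there is a constant $m$, depending on $n$, with
$$\|v_n-m\|^2\le\Lambda K\|v_n\|.$$
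Since $v_n$ vanishes on a subset of $G$ of measure at least $\delta_1$, we also have $\|v_n\|\le(1+\delta_1^{-1/2})\|v_n-m\|$. Thus $\sup_n\|v_n\|<\infty$.

Because $h_n^+\le y+v_n$, the sequence $h_n$ is bounded in $L^1(\nu)$ on each set $G\cap\{y\le L,\ dp_0/d\nu\ge1/L\}$. Take $L$ large and apply Komlós's theorem on this set. The Cesàro means give functions $\tilde h_n$, each bounded above, and numbers $\tilde\rho_n\ge-1$ with
$$\tilde\rho_n\to\rho_\nu,\qquad\tilde\rho_n+\tilde h_n\le c+Q\tilde h_n\ \text{ on }\Gamma,\qquad\sup_n|\tilde h_n|\le M\ \text{ on }Z, \tag{5.6}$$
for some $M<\infty$ and some set $Z$ with $\nu(Z^c)\le3\varepsilon$. We take $\varepsilon$ so small that $p^*(Z)>0$ and $\nu(Z^c)\le\delta(2\rho_\nu+2)$.

**Step (ii): a subsolution.** Call $u$ a *subsolution at* $x$ if $\rho_\nu+u(x)\le c(x,a)+Qu(x,a)$ for all $a\in A(x)$. Call it a *subsolution* if this holds at every $x$.

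For $\nu(B)>0$, let
$$V_B(x)=\inf_\pi\mathbb E_x^\pi\sum_{k<\tau_B}\big(1+c(x_k,a_k)\big).$$
By (SU), the minimum over actions commutes with increasing limits of nonnegative functions. So value iteration converges to a measurable function that vanishes on $B$ and solves $V=\min_a(1+c+QV)$ outside $B$. A minimizing selector has total cost at most this function, which therefore equals $V_B$. Kac's formula for $(\mu_0,p_0)$ shows that $V_B$ is finite almost everywhere.

Write $V=V_Z$. Iterate (5.6) under an optimal policy for $V$ up to time $\tau_Z$. Since $\tilde h_n$ is bounded above, this gives $\tilde h_n\le M+V$. Hence $\underline h=\limsup_n\tilde h_n-M$ satisfies $\underline h\le V$ everywhere and $\underline h\ge-2M$ on $Z$. By Fatou's lemma,
$$\rho_\nu+\underline h(x)\le c(x,a)+Q\underline h(x,a)\qquad\text{whenever }QV(x,a)<\infty. \tag{5.7}$$

Let $U$ satisfy (5.4) with $E=Z^c$ and $b=2\rho_\nu+2$. Delete a null set so that $U$ and $V$ are finite. Then $QU$ is finite on $\Gamma$. The function
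$$W=\tfrac12(V-U)-2M$$
is a subsolution outside $Z$, by (5.4) and the equation for $V$. On $Z$ we have $W\le-2M\le\underline h$. Also, $QW(x,a)=\infty$ whenever $QV(x,a)=\infty$. Together with (5.7), these facts show that $u=\max\{\underline h,W\}$ is a real-valued subsolution with $u\le V$.

We next improve the lower bound. For $j\ge2$, choose $M_j\ge0$ so that $E_j=\{u<-M_j\}$ has $\nu(E_j)\le\delta(j\rho_\nu+1)$. Let $U_j$ satisfy (5.4) for $E_j$ and $b=j\rho_\nu+1$. Delete a null set so that every $U_j$ is finite.

The function $W_j=-U_j/j-M_j$ is nonpositive, is a subsolution on $E_j$, and is at most $u$ outside $E_j$. Therefore
$$h^{(0)}=\max\Big\{u,\ \sup_{j\ge2}W_j\Big\}$$
is a subsolution. It satisfies $W_j\le h^{(0)}\le V$ for all $j$, and $h^{(0)}\ge-2M$ on $Z$.

**Step (iii): a solution.** Define
$$h^{(k+1)}=\inf_a\big(c+Qh^{(k)}\big)-\rho_\nu .$$
This is an increasing sequence of subsolutions. Let $Z^*=Z\cap\{dp^*/d\nu>0\}$ and $V^*=V_{Z^*}\ge V$. We show by induction that $h^{(k)}\le V^*$ almost everywhere.

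Assume this for $k$, and put $d=h^{(k+1)}-h^{(k)}\ge0$. Write $\tau=\tau_{Z^*}^+$ and $\mathbb E^*=\int_{Z^*}p^*(dx)\,\mathbb E_x^{\mu^*}$. By (5.3),
$$\mathbb E^*\big[V^*(x_n);\ \tau>n\big]\le\mathbb E^*\sum_{n\le i<\tau}\big(1+c(x_i,a_i)\big)<\infty,$$
and the middle expression tends to zero as $n\to\infty$. We may therefore iterate the inequality $h^{(k)}+d\le c-\rho_\nu+Qh^{(k)}$ to get
$$\mathbb E^*h^{(k)}(x_0)+\mathbb E^*\sum_{i<\tau\wedge n}d(x_i)\le\mathbb E^*\sum_{i<\tau\wedge n}\big(c(x_i,a_i)-\rho_\nu\big)+\mathbb E^*h^{(k)}(x_{\tau\wedge n}).$$

Let $n\to\infty$. The first term on the right tends to $J(\mu^*,p^*)-\rho_\nu=0$. Since $h^{(k)}$ is essentially bounded on $Z^*$, the upper limit of the second term is at most
$$\mathbb E^*h^{(k)}(x_\tau)=\mathbb E^*h^{(k)}(x_0),$$
which is finite. By (5.3), it follows that $\int d\,dp^*=0$.

Thus $h^{(k+1)}=h^{(k)}\le V^*$ almost everywhere on $Z^*$. Almost everywhere outside $Z^*$, we have $h^{(k+1)}\le\min_a(c+QV^*)\le V^*$. This completes the induction.

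Delete a null set so that $h=\lim_kh^{(k)}$ is finite. By (5.4),
$$c+Qh^{(k)}\ge c+QW_2\ge\tfrac12(c-U_2-1)-M_2 .$$
By (SU), at each state all the infima can therefore be restricted to one finite set of actions, independent of $k$. Monotone convergence now gives (3.2).

**Step (iv): minimizing selectors.** Let $f$ attain the minimum in (3.2), and put $Y_j=h-W_j\ge0$. By (3.2) and (5.4), for $a=f(x)$,
$$(1-1/j)\,c(x,a)+QY_j(x,a)\le Y_j(x)+\rho_\nu+1/j .$$
Hence
$$(1-1/j)\,\mathbb E_x^f\sum_{k<n}c(x_k,a_k)\le Y_j(x)+n(\rho_\nu+1/j).$$
Divide by $n$, and let first $n$ and then $j$ tend to infinity. The average cost of $f$ from $x$ is at most $\rho_\nu$, so $f$ is optimal there by Theorem 3.1(iii).

Finally, choose a set of positive $\nu$-measure on which each $Y_j$ is bounded, and let $\zeta$ be $\nu$ conditioned on this set. The same estimate gives $J(f,\zeta)\le\rho_\nu$. The proof of Theorem 3.1(i) then produces an optimal $\gamma\in\mathcal G$ as a setwise limit of measures carried by the graph of $f$. So $(f,\hat\gamma)$ is a stationary minimum pair. ∎

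#### 5.1.3 Proof of Theorem 3.3

By the hypothesis on $\omega$, there are an integer $K\ge1$ and an infinite set $\mathcal N\subset\{10,11,\dots\}$ such that $\omega(Kn)\ge3n$ for $n\in\mathcal N$. Write $n'$ for the successor of $n$ in $\mathcal N$.

We use the notation of Example 3.1. Let $\mathbb X=Y\cup\{\Delta\}$ and $\nu=(\nu_0+\delta_\Delta)/2$. The state $\Delta$ is absorbing and has only the action $0$. On $Y$ there are two kinds of actions.

- Action $0$ applies $N$.
- For $n\in\mathcal N$ and $F\subset\{1,\dots,16^n\}$, action $(n,F)$ moves to $\Delta$ with probability $2^{-n}/n'$. Otherwise it flips the coordinates in $F$ and then applies $N$.

The costs are
$$c(x,0)=8K\,\mathbf 1\{x\notin O\},\qquad c\big(x,(n,F)\big)=c(x,0)+Kn .$$
Conditions (G) and (SU) clearly hold.

*Condition (H).* Flips preserve $\nu_0$. By (2.2), for each action the transitions within $Y$ contribute at most $2^{1/3}(\nu(B)\nu(B'))^{2/3}$ to (2.1). Transitions into $\Delta$ contribute at most
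$$\nu(B)\,\mathbf 1\{\Delta\in B'\}\le2^{2/3}\big(\nu(B)\nu(B')\big)^{2/3}.$$
So each action satisfies (2.1) with constant 3.

For large $r$, let $n$ be the largest element of $\mathcal N$ with $Kn\le r$. At most $2\cdot2^{16^n}$ actions have cost at most $r$ at some state. We can therefore take $C_r=6\cdot2^{16^n}$, and then
$$\log\log C_r\le3n\le\omega(Kn)\le\omega(r).$$

*Stationary pairs.* The invariance equation at $\{\Delta\}$ forces a stationary pair to use only action $0$. Its state distribution is then a mixture of $\nu_0$ and $\delta_\Delta$. Hence $4K\le\inf(\mathrm P)\le8K$.

*A better policy.* An *$n$-round* lasts $n$ steps. Its first action is $(n,F)$, where $F$ is the set of negative coordinates among the first $16^n$. Its remaining actions are $0$. Start from $\nu_0$. For each $n\in\mathcal N$ in increasing order, perform $n'$ consecutive $n$-rounds, unless $\Delta$ has been reached.

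The probability of ever reaching $\Delta$ is at most $\sum_{n\ge10}2^{-n}$. Together with (3.3), this gives $\mathbb P(x_k\notin O)\le1/8$ for every $k\ge1$. So the term $c(x_k,0)$ contributes at most $K$ to the average cost.

The additional charge for a round is $K$ times its length. Apart from the first round, no round is longer than the time elapsed before it. These charges therefore contribute at most $2K$.

Thus $\rho_\nu\le3K<4K\le\inf(\mathrm P)$. The inequality $\sup(\mathrm P^*)\le\rho_\nu$ was shown in Section 3.1. ∎

### 5.2 Proof for Section 4

*Proof of Theorem 4.1.* (i) Apply the construction in the proof of Theorem 3.1(i) to $c=\sum_ic_i$. Each functional $\langle\cdot,c_i\rangle$ is lower semicontinuous for setwise convergence, so all $d+1$ cost bounds pass to the limit.

(ii) By (i), $\inf(\mathrm P_\kappa)=\rho_{\nu,\kappa}$. By Lemma 5.1, the optimal set of $(\mathrm P_\kappa)$ is nonempty and compact. Minimize $\langle\cdot,c_1\rangle,\dots,\langle\cdot,c_d\rangle$ over it in succession. Each step leaves a nonempty compact set. By (i), any member of the last set is lexicographically optimal among all feasible pairs.

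(iii) Let $(\rho,h,\beta)$ be feasible for the dual. Applying (3.1) to the cost $c_0-\sum_i\beta_ic_i$ gives $\rho\le J_0(\pi,\zeta)-\sum_i\beta_i\kappa_i$ for every feasible pair. So $\sup(\mathrm P_\kappa^*)\le\rho_{\nu,\kappa}$.

For the reverse inequality, let
$$\mathcal R=\{z\in\mathbb R^{d+1}:\ \text{some }\gamma\in\mathcal G\text{ has }\langle\gamma,c_i\rangle\le z_i\text{ for all }i\}.$$
This set is convex, and it is closed by Lemma 5.1. If $\rho'<\rho_{\nu,\kappa}$, then $z'=(\rho',\kappa)\notin\mathcal R$. Strict separation gives a vector $\lambda\ge0$ with
$$\lambda\cdot z'<\inf_{z\in\mathcal R}\lambda\cdot z .$$
Since $\mathcal R\subset\mathbb R_+^{d+1}$, this inequality survives a small increase in every $\lambda_i$. We may thus assume that all $\lambda_i>0$ and, after scaling, that $\lambda_0=1$.

Lemma 5.2 now applies to $g=\sum_i\lambda_ic_i-\lambda\cdot z'$. The triple
$$\rho=\lambda\cdot z',\qquad h=h^g,\qquad\beta=-(\lambda_1,\dots,\lambda_d)$$
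is feasible for $(\mathrm P_\kappa^*)$ and has objective value $\rho'$. Let $\rho'\uparrow\rho_{\nu,\kappa}$. ∎
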